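# How Little Does It Take to Prove Exact State Removal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Sanitized Generation (SSG) is a sampling procedure designed to erase a teacher model's hidden state from the data it generates. Its main guarantee (Anonymous, 2026) is that, under a balanced exponential-tilt model, its output follows an explicit law that does not depend on the state. The original proof has three parts: a lemma on orbit averages, an analysis of the rejection sampler, and a cancellation identity. We prove the full guarantee by one chain of equalities, with no auxiliary lemma. Conditioning on the final transformation removes all counting within orbits. Keeping the expected number of proposals as an unknown factor gives the output law, termination and sampling cost together. The cancellation identity is the same as in the original proof.

## 1 Introduction

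A student model can inherit a teacher's traits from data that appear unrelated to them (Cloud et al., 2026). Since the signal may lie in the frequencies of harmless responses, a defense needs a guarantee about the whole output distribution.

Anonymous (2026), which we call the source paper, gives such a guarantee. Its algorithm, SSG, draws teacher responses until one passes a random test, and then applies a random task-preserving transformation. Its main result, Theorem 3, identifies the distribution produced and shows that the teacher state does not appear in it.

The proof there conditions on the proposed response. It must then ask how many transformations send that response to a given output. Lemma 6 of the source paper answers this question through the orbit structure of the group. Proposition 2 uses that lemma to determine the law of the sampler, and Theorem 3 cancels the state from this law.

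**Contributions.** We condition on the transformation instead. Once it is known to be $g$, the only proposal that can give the output $z$ is $g^{-1}z$, so there is nothing to count. This yields a direct proof of the source paper's Theorem 3 together with the sampling guarantee on which it rests (Section 4.1). Because orbits play no role, the same calculation also covers a variant of SSG whose transformations do not form a group (Section 4.3).

The simplification concerns the passage from the algorithm to its output law. The last algebraic step was already a single substitution, and we claim no improvement on that step taken alone. Section 4.2 compares the two proofs, and Section A credits the ideas we use.

## 2 Problem Setup

We use the setting of the source paper. The prompt $x$ is arbitrary and fixed, so we omit it and write $\mathrm P_s(y)$ for the probability that a teacher in state $s$ gives the response $y$.

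### 2.1 Responses and transformations

The response set $\mathcal Y$ is finite and nonempty, and each $\mathrm P_s$ is a positive distribution on it. A group $\mathcal G$ with $n<\infty$ elements acts on $\mathcal Y$ by task-preserving transformations. Different group elements may send a response to the same place.

### 2.2 The model of the teacher state

**Assumption 1.** *There are a positive distribution $\mathrm P_\circ$, a map $h:\mathcal Y\to\mathbb R^d$ and a vector $c\in\mathbb R^d$, none depending on $s$, such that for all $s$ and $y$,*

$$
\mathrm P_s(y)=\frac{e^{a(s)^\top h(y)}}{Z(s)}\,\mathrm P_\circ(y),
\qquad
\frac1n\sum_{g\in\mathcal G}h(gy)=c. \tag{1}
$$

*Here $a(s)\in\mathbb R^d$, and $Z(s)$ is the normalizing constant.*

## 3 The Sampling Algorithm

SSG compares the arithmetic and geometric means of the list $(\mathrm P_s(gy))_{g\in\mathcal G}$:

$$
A_s(y):=\frac1n\sum_{g}\mathrm P_s(gy),\qquad
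M_s(y):=\prod_{g}\mathrm P_s(gy)^{1/n},\qquad
\alpha_s(y):=\frac{M_s(y)}{A_s(y)}. \tag{2}
$$

Set $C_s:=\sum_yM_s(y)$. The *corrected distribution* is $\widehat{\mathrm P}_s:=M_s/C_s$. Define $M_\circ$, $C_\circ$ and $\widehat{\mathrm P}_\circ$ in the same way from $\mathrm P_\circ$.

> **Algorithm 1** (SSG; Anonymous, 2026)
>
> 1. In each round, draw fresh independent $Y\sim\mathrm P_s$ and $U\sim\mathrm{Unif}(0,1)$. Stop at the first round with $U\le\alpha_s(Y)$.
> 2. Independently draw $G\sim\mathrm{Unif}(\mathcal G)$ and return $\widehat Y:=GY$.

Let $T$ be the number of rounds. We do not assume that the loop stops. If it runs forever, then $T=\infty$ and there is no output.

## 4 Why SSG Removes the Teacher State

### 4.1 Exact state removal in one calculation

**Theorem 1** (Theorem 3 and Proposition 2 of the source paper). *Suppose Assumption 1 holds. For every state $s$, SSG stops almost surely, $\mathbb E[T]=1/C_s$, and*

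$$
\Pr(\widehat Y=z)=\widehat{\mathrm P}_s(z)
=\frac{\prod_{g}\mathrm P_\circ(gz)^{1/n}}{\sum_{y}\prod_{g}\mathrm P_\circ(gy)^{1/n}}
\qquad(z\in\mathcal Y). \tag{3}
$$

*In particular, the output law is the same for all states.*

*Proof.* By the arithmetic–geometric mean inequality, $\alpha_s\le1$, so a proposal $y$ is accepted with probability $\alpha_s(y)$. Applying a group element to $y$ only reorders the list in (2), so it leaves $\alpha_s(y)$ unchanged.

Since $G$ is independent of the loop, we may draw it first. Given $G=g$, the output is $z$ exactly when some round $t$ is reached, proposes $g^{-1}z$, and accepts. Whether round $t$ is reached depends only on earlier rounds. Hence

$$
\begin{aligned}
\Pr(\widehat Y=z)
&=\sum_{t\ge1}\Pr(T\ge t)\cdot\frac1n\sum_{g}\mathrm P_s(g^{-1}z)\,\alpha_s(z)\\
&=\mathbb E[T]\,M_s(z)\\
&=\mathbb E[T]\,\frac{e^{a(s)^\top c}}{Z(s)}\,M_\circ(z).
\end{aligned} \tag{4}
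$$

The second line holds because $g^{-1}$ runs through $\mathcal G$ and $A_s\alpha_s=M_s$. The third substitutes (1) into the product defining $M_s$.

The left side is at most $1$ and $M_s(z)>0$, so $\mathbb E[T]<\infty$ and SSG stops almost surely. Every line of (4) therefore sums to $1$ over $z$, which gives (3) and $\mathbb E[T]=1/C_s$. □

Only the last line of (4) uses Assumption 1. Thus the proof also shows that SSG samples $\widehat{\mathrm P}_s$ in $1/C_s$ expected rounds for *every* positive teacher, as in the source paper's Proposition 2. Runs with fresh randomness are independent by construction.

For completeness, we record the source paper's two further descriptions of the common output law. Section B gives the proof.

**Corollary 2** (Theorem 4 and Corollary 5 of the source paper). *Under Assumption 1, the output law is the unique minimizer of $\mathrm D_{\mathrm{KL}}(q\|\mathrm P_\circ)$ over $\mathcal G$-invariant distributions $q$. If $\mathrm P_\circ$ is invariant, the output law is $\mathrm P_\circ$.*

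### 4.2 Which steps disappear

Table 1 lists what each proof uses to get from Algorithm 1 to (3).

*Table 1: The two proofs, step by step.*

| Step | Source paper | Proof above |
|---|---|---|
| A random transform of $y$ is uniform on its orbit | Lemma 6, by a bijection between sets of group elements | Not used |
| Group averages equal averages over distinct orbit members | Section F, from uniformity | Not used |
| $A_s$ has total mass one | Lemma 6, by self-adjointness of averaging | Not used |
| Passing from one round to the whole loop | Section F, by the acceptance rate and the geometric distribution | The factor $\mathbb E[T]$ |
| $\alpha_s\le1$ | Arithmetic–geometric mean inequality | Same |
| $\alpha_s$ is invariant | Lemma 6, by reindexing | Same, in one sentence |
| $M_s\propto M_\circ$ | Section G, by substitution | Same, in one line |

The first two rows are the main saving. The original calculation needs both, since it introduces the orbit size in order to cancel it. The third row could also be trimmed from the original proof.

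Each of the three retained facts has a reason to remain. The relation $M_s\propto M_\circ$ is part of the conclusion (3). The arithmetic–geometric mean inequality is itself a consequence of Theorem 1. Without invariance of $\alpha_s$, testing before transforming can leave the state in the output. Section D proves the last two claims.

### 4.3 State removal without a group

The proof uses closure under composition only to replace $\alpha_s(g^{-1}z)$ by $\alpha_s(z)$. If the test is applied to the transformed response, even this step is unnecessary.

**Proposition 3.** *Let $g_1,\dots,g_n$ be any bijections of $\mathcal Y$, and let $g$ run through this list in (1)–(3). In each round, draw $Y\sim\mathrm P_s$ and an independent uniform index $I$, and set $W:=g_I^{-1}Y$. Return $W$ with probability $\alpha_s(W)$, and otherwise start a new round. If (1) holds, all conclusions of Theorem 1 hold for this sampler.*

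Section C gives the proof. For an example, take

$$
\mathcal Y=\mathbb Z/2m\mathbb Z\quad(m\ge2),\qquad g_1y=y,\qquad g_2y=y+1,\qquad h(y)=(-1)^y. \tag{5}
$$

The balance condition in (1) holds with $c=0$. The sets $\{y,y+1\}$ overlap, so they are not the orbits of any action. The sampler still removes the state exactly. It needs two teacher scores per round, whereas SSG with the generated group needs $2m$. The two samplers generally have different output laws.

## 5 Discussion

Orbits help explain why random rewriting alone can leak the teacher state, but they are not needed to verify SSG. The random transformation contributes an arithmetic mean, the test replaces it by a geometric mean, and the state changes that geometric mean only by a constant factor.

Our results require exact scores, invertible transformations and the balance condition. They give no guarantee for the model-generated paraphrases and length-normalized scores in the source paper's experiments.

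## 6 AI Disclosure

This note was written by an AI system. Its proofs have not been checked by a proof assistant.

## References

Shun-ichi Amari. Integration of stochastic models by minimizing α-divergence. *Neural Computation*, 19(10):2780–2796, 2007.

Anonymous. How to remove subliminal signals? Under review at ICLR 2027, 2026.

Akshay Balsubramani. Information from coincidences. *arXiv:2606.25042*, 2026.

Sinho Chewi, Patrik Gerber, Chen Lu, Thibaut Le Gouic, and Philippe Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. *arXiv:2105.14166*, 2021.

Alex Cloud, Minh Le, James Chua, Jan Betley, Anna Sztyber-Betley, Sören Mindermann, Jacob Hilton, Samuel Marks, and Owain Evans. Language models transmit behavioural traits through hidden signals in data. *Nature*, 652(8110):615–621, 2026.

Luc Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

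Christian Genest. A characterization theorem for externally Bayesian groups. *The Annals of Statistics*, 12(3):1100–1105, 1984.

Adam Tauman Kalai, Yael Tauman Kalai, and Or Zamir. Consensus sampling for safer generative AI. *arXiv:2511.09493*, 2025.

John von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

Abraham Wald. On cumulative sums of random variables. *The Annals of Mathematical Statistics*, 15(3):283–296, 1944.

Lexing Ying. Multimodal sampling via approximate symmetries. *arXiv:2310.07244*, 2023.

## A Additional Related Work

**The original argument.** The algorithm, the model, Theorem 1 and Corollary 2 are due to Anonymous (2026), whose proof is the only earlier one we know. The closest precursor of our argument is the informal motivation in Section 3 of that paper. It views SSG as rejection sampling with proposal $A_s$ and observes that the test may precede the transformation. That account appeals to the general rejection-sampling theorem and to properties of orbits, and the formal proof then proceeds by summing over an orbit. Equation (4) turns the same intuition into a complete proof that needs neither.

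**Rejection sampling.** The method goes back to von Neumann (1951); see Devroye (1986). A usual correctness proof computes the acceptance rate and sums a geometric series, as in Chewi et al. (2021, Appendix A). Our way of factoring out $\sum_t\Pr(T\ge t)$ is borrowed from the standard proof of Wald's identity (Wald, 1944). Kalai et al. (2025) propose from a uniform mixture and accept with the ratio of a smaller average to the arithmetic mean. The sampler in Proposition 3 has this form, with the geometric mean as the smaller average.

**Geometric pooling.** The corrected distribution is a logarithmic opinion pool of the distributions $y\mapsto\mathrm P_s(gy)$. The multiplicativity in the last line of (4) is also what makes such pools commute with Bayesian updating (Genest, 1984). Ying (2023) averages a log density over a group to build a symmetric reference distribution for sampling. The reverse-KL description of logarithmic pools is classical (Amari, 2007; see also Balsubramani, 2026), and Section B is an instance of it.

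## B Proof of the KL Characterization

*Proof of Corollary 2.* By Theorem 1, the output law is $\widehat{\mathrm P}_\circ=M_\circ/C_\circ$. It is invariant, because transforming $y$ reorders the factors of $M_\circ(y)$.

Let $q$ be invariant, and use the convention $0\log0=0$. For each $g$, the substitution $y\mapsto gy$ gives

$$
\mathrm D_{\mathrm{KL}}(q\|\mathrm P_\circ)=\sum_yq(y)\log\frac{q(y)}{\mathrm P_\circ(gy)}.
$$

Averaging over $g$ yields

$$
\mathrm D_{\mathrm{KL}}(q\|\mathrm P_\circ)
=\sum_yq(y)\log\frac{q(y)}{M_\circ(y)}
=\mathrm D_{\mathrm{KL}}(q\|\widehat{\mathrm P}_\circ)-\log C_\circ .
$$

KL divergence is nonnegative and is zero only for equal distributions, so $\widehat{\mathrm P}_\circ$ is the unique minimizer. If $\mathrm P_\circ$ is invariant, then $M_\circ=\mathrm P_\circ$ and $C_\circ=1$. □

## C Proof of State Removal Without a Group

*Proof of Proposition 3.* Again $\alpha_s\le1$. Given $I=i$, we have $W=z$ exactly when $Y=g_iz$. The output $\widehat Y$ and the number of rounds $T$ therefore satisfy

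$$
\begin{aligned}
\Pr(\widehat Y=z)
&=\sum_{t\ge1}\Pr(T\ge t)\cdot\frac1n\sum_{i=1}^n\mathrm P_s(g_iz)\,\alpha_s(z)\\
&=\mathbb E[T]\,M_s(z)
=\mathbb E[T]\,\frac{e^{a(s)^\top c}}{Z(s)}\,M_\circ(z).
\end{aligned}
$$

Since $M_s(z)>0$, this forces $\mathbb E[T]<\infty$. The sampler thus stops almost surely, and each expression sums to $1$ over $z$. This gives (3) and $\mathbb E[T]=1/C_s$. □

## D Why the Remaining Steps Are Needed

Nothing in this section is used to prove Theorem 1.

### D.1 The theorem implies the arithmetic–geometric mean inequality

Let $u_0,\dots,u_{n-1}>0$ have arithmetic mean $A$ and geometric mean $M$. Let $\mathbb Z/n\mathbb Z$ act on itself by translation and fix one extra response $*$. Take $h=0$, and let $\mathrm P_s=\mathrm P_\circ$ be proportional to $u_i$ at $i$ and to $1$ at $*$.

Without assuming the inequality, a proposal $y$ is accepted with probability $\min\{1,\alpha_s(y)\}$. The calculation in (4) then gives an output law proportional to $\min\{A_s,M_s\}$. Hence

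$$
\frac{\Pr(\widehat Y=0)}{\Pr(\widehat Y=*)}=\min\{A,M\}.
$$

Theorem 1 says that this ratio is $M$, so it implies $M\le A$.

### D.2 Without invariance, the order of the steps matters

Take example (5) with $m=2$ and $\mathrm P_\circ\propto(1,4,1,1)$ on the responses $0,1,2,3$. Suppose we accept with probability $\alpha_s(Y)$ and only then return $g_I^{-1}Y$. A round returns $z$ with probability $r(z)+r(z+1)$, where

$$
r(y):=\tfrac12\,\mathrm P_s(y)\,\alpha_s(y)
=\frac{M_\circ(y)}{Z(s)}\cdot\frac{\mathrm P_s(y)}{\mathrm P_s(y)+\mathrm P_s(y+1)}.
$$

As $a(s)\to+\infty$, the last fraction tends to $1$ for even $y$ and to $0$ for odd $y$. As $a(s)\to-\infty$, these limits are exchanged. Consequently

$$
\frac{\Pr(\widehat Y=1)}{\Pr(\widehat Y=2)}=\frac{r(1)+r(2)}{r(2)+r(3)}
$$

tends to $1$ in the first case and to $M_\circ(1)/M_\circ(3)=2$ in the second. The output law therefore depends on the state, even though (1) holds.
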